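\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[tbtags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{\bf\large On the Number of Snapshots in the\\
Inverse Flow Matching Problem with Finite Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-10mm}
\begin{abstract}
This note determines, up to an absolute constant, at how many times a flow
matching (FM) model must be observed to recover its transport plan when the
target is an arbitrary finite dataset. Let $\rho$ be the least number of
affinely independent sets that cover the data. Fewer than $\rho$ times never
suffice, and any $5\rho-1$ times do. The exact number is
$\rho=\lceil N/(D+1)\rceil$ for $N$ points in general position in $\R^D$, and
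$2\rho-1$ for an explicit family of datasets.
\end{abstract}

We consider the inverse flow matching problem of Korotin and Pammer \cite{KP}
for a source $p_0$ on $\R^D$ with a finite first moment and a target $p_1$
whose support is a set $A\subset\R^D$ of $N$ points. We show that the number of
observation times needed to solve it is governed by
$$\rho=\rho(A):=\min\{m:\ A\text{ is a union of $m$ affinely independent sets}\}.$$
The lower and upper bounds hold for every dataset, in every dimension, and for
every placement of the times.

In the \underline{\textbf{forward problem}} of FM \cite{Liu}, one draws
$(X_0,X_1)$ from a transport plan $\pi\in\Pi(p_0,p_1)$, puts
$X_t=(1-t)X_0+tX_1$, and computes
$$p_t^\pi=\text{Law}(X_t),\qquad v_t^\pi(x)=\E\big[X_1-X_0\,|\,X_t=x\big].$$
We call the pair $(p_t^\pi,v_t^\pi)$ the \textit{snapshot} of $\pi$ at time $t$.
Velocities that agree $p_t^\pi$-almost everywhere are identified.

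The \underline{\textbf{inverse problem}}, which arises in the distillation of FM
models \cite{Huang}, is to recover $\pi$ from its snapshots. The two uniqueness
theorems of \cite{KP} use very different amounts of data. The one-dimensional
theorem uses the marginals at all times and no velocity. The Gaussian theorem
uses the single velocity $v_0^\pi$, but compares only Gaussian plans. Zhang and
Zheng \cite[Theorem 1]{ZZ} showed that for $D\ge2$ a plan with a positive
continuous density is not determined even by all its snapshots; see also
\cite[Appendix A.2]{Corr}. For an $N$-point target, they proved that the
marginals at $0$ and at any $N-1$ interior times determine the plan, and that
this count is sharp for equally spaced collinear data \cite[Theorem 2]{ZZ}. That
result makes no use of the velocity. We ask how far the velocity can reduce the
count.

A \textit{$k$-grid} is a list of times $0=t_1<\dots<t_k<1$. It is
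\textit{determining} for $A$ if, for all $p_0,p_1$ as above, two plans in
$\Pi(p_0,p_1)$ with the same snapshots on the grid are equal. Call a plan
\textit{positive} if it has the form $\sum_{y\in A}q_y(x)dx\otimes\delta_y$ with
all $q_y$ continuous and strictly positive. The independent plan with a Gaussian
source is an example. A grid is \textit{blind} for $A$ if every positive plan
shares its snapshots, on the grid and also at $t=1$, with infinitely many other
positive plans.

Every grid is of one of these two kinds. To see this, we add the velocity to the
Fourier system of \cite[Formula 10]{ZZ}. Put $s_j=t_j/(1-t_j)$. For
$\xi\in\mathbb{C}^D$, let $G(\xi)$ be the $k(D+1)\times N$ matrix made of $k$
blocks of rows, where the column of the $j$-th block indexed by $y\in A$ is
$$e^{s_j\xi\cdot y}\,(1,y)\in\mathbb{C}^{D+1}.$$

\begin{lemma}[On the Rank Criterion]\label{lem}
If $G(\xi)$ has rank $N$ for some $\xi\in\mathbb{C}^D$, then the grid is
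determining. Otherwise it is blind.
\end{lemma}

\begin{proof}
Write the difference of two plans as $\sum_y\sigma_y\otimes\delta_y$, and let
$\widehat\sigma_y(\xi)=\int e^{i\xi\cdot x}d\sigma_y(x)$. For $t<1$ we have
$v_t^\pi(x)=(\E[X_1|X_t=x]-x)/(1-t)$. Thus the snapshot at $t$ carries the same
information as the function $\zeta\mapsto\E[(1,X_1)e^{i\zeta\cdot X_t}]$. Taking
$\zeta=\xi/(1-t)$, we find that the two plans have the same snapshots on the
grid if and only if
\begin{equation}\label{system}
G(i\xi)\,\big(\widehat\sigma_y(\xi)\big)_{y\in A}=0\qquad\text{for all }\xi\in\R^D.
\end{equation}
If some $N\times N$ minor of $G$ is a nonzero entire function, then it is
nonzero on a dense subset of $i\R^D$. In this case \eqref{system} and continuity
give $\sigma_y=0$ for all $y$.

Suppose there is no such minor. The entries of $G$ lie in the ring of finite
real linear combinations of the functions $e^{\xi\cdot z}$, $z\in\R^D$, which is
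an integral domain. Solving over its fraction field and clearing denominators,
we obtain $c_y(\xi)=\sum_zc_{y,z}e^{\xi\cdot z}$, not all zero, with $Gc=0$. Let
$\psi$ be the Laplacian of a nonzero real function in $C_c^\infty(\R^D)$, and set
$$\sigma_y=\sum\nolimits_zc_{y,z}\,\psi(x-z)\,dx .$$
The transforms $\widehat\sigma_y(\xi)=c_y(i\xi)\widehat\psi(\xi)$ satisfy
\eqref{system}, and by analyticity they are not all zero. Each $\sigma_y$ has a
bounded, compactly supported density, zero mass and zero first moment. Hence,
for a positive plan $\pi$ and small $|\varepsilon|$, the measure
$\pi+\varepsilon\sum_y\sigma_y\otimes\delta_y$ is a positive plan with the same
$p_1$ and the same $\E[X_0|X_1]$. By \eqref{system} it also has the same
snapshots on the grid, and in particular the same $p_0$.
\end{proof}

\begin{theorem}[On the Lower Bound for Arbitrary Data]\label{thm-lower}
If $k<\rho(A)$, then every $k$-grid is blind for $A$.
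\end{theorem}

\begin{proof}
If a $k$-grid is not blind, then some $G(\xi)$ has a nonzero $N\times N$ minor.
Take its Laplace expansion along the $k$ blocks of rows. A nonzero term gives a
partition $A=A_1\cup\dots\cup A_k$, with empty parts allowed, such that the
$j$-th block has a nonzero minor on the columns $A_j$. The vectors $(1,y)$,
$y\in A_j$, are then linearly independent. So each $A_j$ is affinely independent
and $k\ge\rho$.
\end{proof}

This bound is attained when $A$ is in \textit{general position}, i.e., when all
its subsets of at most $D+1$ points are affinely independent. This holds for
every $A$ if $D=1$, and almost surely for an i.i.d.\ sample from a density. The
proof isolates a dominant term, as in Draisma's tropical method \cite{Draisma}.

\begin{theorem}[On the Exact Number of Snapshots in General Position]\label{thm-gp}
Let $A$ be in general position. A $k$-grid is determining if and only if
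$k\ge\lceil N/(D+1)\rceil$.
\end{theorem}

\begin{proof}
Here $\rho=\lceil N/(D+1)\rceil$, so necessity follows from
Theorem~\ref{thm-lower}. For sufficiency, add points in general position until
$N=k(D+1)$. This only adds columns to $G$. For $\eta\in\R^D$ and $\lambda>0$,
Laplace expansion gives
\begin{equation}\label{laplace}
\det G(\lambda\eta)=\sum_{(A_1,\dots,A_k)}\pm\Big(\prod_{j=1}^k\det\big[(1,y)\big]_{y\in A_j}\Big)
\exp\Big(\lambda\sum_{j=1}^ks_j\sum_{y\in A_j}\eta\cdot y\Big),
\end{equation}
where the sum runs over ordered partitions of $A$ into sets of size $D+1$.
Choose $\eta$ so that the numbers $\eta\cdot y$ are distinct. Since
$s_1<\dots<s_k$, the exponent has a unique maximizer, namely the partition that
lists the points in increasing order of $\eta\cdot y$. Its coefficient is
nonzero, so $\det G(\lambda\eta)\ne0$ for large $\lambda$.
\end{proof}

In particular, the initial velocity alone determines all plans, as it does
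within the Gaussian class of \cite{KP}, exactly when $A$ is affinely
independent. If only the marginals are observed, each block of $G$ shrinks to
its first row, and the proof of Lemma~\ref{lem} shows that $N$ times are needed
for \textit{every} dataset. For $50000$ points in general position in
$\R^{3072}$, the velocity therefore lowers the count from $50000$ to $17$.

Quantized or categorical data need not be in general position, and then the
terms of \eqref{laplace} can vanish or cancel. The next two examples show that
$\rho$ snapshots may be too few, and that the answer may depend on the times
themselves. The first rests on the classical secant defect of the quadratic
Veronese variety.

\begin{theorem}[On Two Obstructions for Structured Data]\label{thm-ex}
\leavevmode
\begin{enumerate}
\item[(a)] Let $m\ge1$, $D=2m-1$ and $A=\{e_a+e_b:1\le a\le b\le D\}$. Then
$\rho=m$, and a $k$-grid is determining if and only if $k\ge2\rho-1$.
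\item[(b)] Let $A=\{\pm(n,n^2,n^3):n=1,\dots,6\}\subset\R^3$. A $3$-grid is
determining if and only if $s_1+s_3\ne2s_2$. For instance,
$(0,\frac13,\frac23)$ is determining and $(0,\frac12,\frac23)$ is blind.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The set $A$ has $mD$ points and lies in a hyperplane, so $\rho\ge m$. It is
the union of the sets $\{e_a+e_{a+l}:a\in\mathbb{Z}/D\}$, $l=0,\dots,m-1$. Each
of these is linearly independent, because a cyclic shift of odd order does not
have the eigenvalue $-1$. Thus $\rho=m$.

Identify $c\in\mathbb{C}^A$ with the quadratic form
$Q(x)=\sum_{a\le b}c_{e_a+e_b}x_ax_b$, and put $x^{(j)}=(e^{s_j\xi_a})_{a=1}^D$.
The equation $G(\xi)c=0$ says that $Q$ and all $x_a\,\partial Q/\partial x_a$
vanish at each $x^{(j)}$. Equivalently, every $x^{(j)}$ lies in the kernel of
the symmetric matrix of $Q$. If $k<D$, the square of a nonzero linear form
vanishing at all $x^{(j)}$ is a solution. If $k\ge D$, take distinct real
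$\xi_a$. The generalized Vandermonde matrix $(e^{s_j\xi_a})$ then has rank $D$,
which forces $Q=0$.

(b) Suppose $s_2-s_1=s_3-s_2=d$. For a fixed $\xi$, look for a kernel vector
$c_y=e^{-s_2\xi\cdot y}\gamma_y$ with $\gamma_{-y}=\gamma_y$. The equations are
$\sum_y\gamma_ye^{ld\,\xi\cdot y}(1,y)=0$ for $l=-1,0,1$. The case $l=0$ is one
scalar condition, and the cases $l=\pm1$ give the same four conditions. There
are six unknowns, so $G(\xi)$ always has a nonzero kernel.

Now suppose $s_3-s_2<s_2-s_1$; the opposite case is symmetric. Label the points
by their first coordinates and use \eqref{laplace} with $\eta=e_1$. The
coefficient of $\lambda$ in the exponent is
$$(s_3-s_2)\sum\nolimits_{y\in A_3}y_1-(s_2-s_1)\sum\nolimits_{y\in A_1}y_1 .$$
It is largest for $A_3=-A_1=\{3,4,5,6\}$. That term vanishes, since
$A_2=\{\pm1,\pm2\}$ is coplanar. The next largest value is attained only by
$$A_1=-\{3,4,5,6\},\qquad A_2=\{-2,-1,1,3\},\qquad A_3=\{2,4,5,6\}.$$
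The sets $-A_1$ and $A_3$ lie on the moment curve and are affinely independent.
So is $A_2$, whose affine hull contains the origin and the linearly independent
points labelled $1,2,3$. Hence $\det G(\lambda e_1)\ne0$ for large $\lambda$.
\end{proof}

If $A\subset\mathbb{Z}^D$ and the frequencies $s_1\xi,\dots,s_k\xi$ could be
chosen freely, then by Terracini's lemma the generic rank of $G$ would be the
dimension of a secant variety of a toric cone. Such dimensions are bounded from
below in \cite{Draisma} and compared with matroid unions in \cite{MST}. In FM
the frequencies lie on one line and their ratios are prescribed. Part (b) shows
that this can lower the rank, so bounds for freely chosen frequencies do not
apply to a given grid. Our main result is that no dataset and no grid can push
the count beyond a fixed multiple of $\rho$.

\begin{theorem}[On the Upper Bound for Arbitrary Data and Arbitrary Times]\label{thm-upper}
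If $k\ge5\rho(A)-1$, then every $k$-grid is determining for $A$.
\end{theorem}

The proof first removes the times from the problem. It then differentiates
linear relations with respect to the frequency, a device that goes back to
Terracini. A counterexample is shown to produce an endless sequence of relations
whose positive integer degrees tend to zero.

\begin{proof}
We work over the field $\F=\R(\xi_1,\dots,\xi_D)$. For a nonempty $B\subset A$,
regard $\F^B$ as the algebra of functions on $B$, with the pairing
$\langle c,u\rangle=\sum_{y\in B}c(y)u(y)$. The product of two subspaces means
the span of the products of their elements. Let $U\subset\F^B$ be the span of
the functions $1,y_1,\dots,y_D$, and let $r(B)=\dim U$. This is the largest size
of an affinely independent subset of $B$, so
\begin{equation}\label{density}
|B|\le\rho\,r(B).
\end{equation}
Put $h(y)=\xi\cdot y$ and
$$F_0=0,\qquad F_j=U+hU+\dots+h^{j-1}U,\qquad g(j)=|B|-\dim F_j .$$
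These objects depend on $B$, and restriction to a subset maps $F_j$ onto the
corresponding space of the subset. The values of $h$ are distinct, so
$F_{|B|}=\F^B$. Let $K(B)$ be the least $j$ with $F_j=\F^B$. For $j\ge1$,
multiplication by $h$ maps $F_j/F_{j-1}$ onto $F_{j+1}/F_j$. Thus the sequence
$g$ is nonincreasing and convex.

\smallskip
\textit{Step 1: every $k$-grid with $k\ge K(A)$ is determining.}
Specializing $\xi$, we find $\eta\in\R^D$ such that the functions
$(\eta\cdot y)^ju(y)$, with $0\le j<k$ and $u$ real affine, span $\R^A$. The row
space of $G(\varepsilon\eta)$ contains $e^{s\,\eta\cdot y}u(y)$ for
$s=\varepsilon s_1,\dots,\varepsilon s_k$. It therefore contains the divided
differences in $s$ of orders $j=0,\dots,k-1$ at these nodes. As
$\varepsilon\to0$, they converge to $(\eta\cdot y)^ju(y)/j!$. So
$G(\varepsilon\eta)$ has rank $N$ for small $\varepsilon>0$, and Lemma~\ref{lem}
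applies. It remains to prove that $K(A)<5\rho$.

\smallskip
\textit{Step 2: differentiating relations.}
Fix $B$. Consider polynomials $\theta(\tau)=\sum_ju_j\tau^j$ with $u_j\in U$.
Write $\theta(h)=\sum_ju_jh^j$, and let a prime denote $d/d\tau$. The derivation
$\partial_i=\partial/\partial\xi_i$ preserves $U$, so it acts on such
polynomials coefficientwise without raising the degree. Moreover,
\begin{equation}\label{chain}
\partial_i\big[\theta(h)\big]=(\partial_i\theta)(h)+y_i\,\theta'(h).
\end{equation}
For $b\ge1$ define the subspace
$$M_b=\{\theta'(h):\ \deg\theta<b,\ \theta(h)=0\}\subset F_b .$$
By \eqref{chain}, $y_iM_b\subset F_b$ for each $i$. Hence $M_bU\subset F_b$, and
\begin{equation}\label{single}
M_bF_j\subset F_{b+j-1}\qquad(b,j\ge1).
\end{equation}

Call $\theta\ne0$ a \textit{double relation} if $\theta(h)=\theta'(h)=0$. One
example is $\prod_{y\in B}(\tau-h(y))^2$, viewed as a polynomial whose
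coefficients are constant functions on $B$. Let $a(B)\ge1$ be the least degree
of a double relation. The polynomials of degree less than $b$ form a space of
dimension $b\,r(B)$. If $b\le a(B)$, then $\theta\mapsto\theta'(h)$ is injective
on those with $\theta(h)=0$. Therefore
\begin{equation}\label{count}
b\,r(B)=\dim F_b+\dim M_b\qquad(1\le b\le a(B)).
\end{equation}

Let $\theta$ be a double relation of degree $a=a(B)$, and put $w=\theta''(h)$.
Then $w\ne0$, since otherwise $\theta'$ would be a double relation of smaller
degree. Also $w\in M_a$, because $\theta'(h)=0$. Applying \eqref{chain} to
$\theta$ and to $\theta'$ gives
$$(\partial_i\theta)(h)=0,\qquad(\partial_i\theta)'(h)=-y_iw .$$
Thus $wU\subset M_{a+1}$. By \eqref{single} we get $wUU\subset F_{a+1}$, and so
\begin{equation}\label{double}
wF_bF_j\subset F_{a+b+j-1}\qquad(b,j\ge1).
\end{equation}

\smallskip
\textit{Step 3: critical sets.}
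Call $B$ \textit{critical} if some nowhere vanishing $c\in\F^B$ is orthogonal to
$F_{K(B)-1}$. Every nonempty $B$ contains a critical subset with the same value
of $K$: take the support of any nonzero vector orthogonal to $F_{K(B)-1}$.

Let $B$ be critical and $K=K(B)$. The bilinear form
$(u,\tilde u)\mapsto\langle c,u\tilde u\rangle$ on $\F^B$ is nondegenerate.
Consequently, for any subspace $V\subset\F^B$,
\begin{equation}\label{orth}
VF_j\subset F_{K-1}\quad\Longrightarrow\quad\dim V\le g(j).
\end{equation}
By \eqref{single}, this applies to $V=M_b$ and $j=K-b$. Together with
\eqref{count}, it yields
\begin{equation}\label{basic}
b\,r(B)\le\dim F_b+g(K-b)\qquad(1\le b\le a(B),\ b<K).
\end{equation}

\smallskip
\textit{Step 4: descent.}
Let $B$ be critical, and suppose that $K=K(B)$ and $a=a(B)$ satisfy $a\le\rho$
and $K-a\ge3\rho$. We claim that there is a critical $B'\subset B$ with
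\begin{equation}\label{descent}
K(B')\ge K-a,\qquad a(B')\le\frac{\rho\,a}{K-2\rho}.
\end{equation}
Take $\theta,w$ from Step 2 and $c$ from Step 3. Since $w\in M_a$, inclusion
\eqref{single} shows that the nonzero vector $cw$ is orthogonal to $F_{K-a}$.
Thus $K(\operatorname{supp}w)>K-a$, and $\operatorname{supp}w$ contains a
critical set $B'$ with $K':=K(B')>K-a$. The restriction of $\theta$ to $B'$ is
nonzero, because $w$ does not vanish there. So $b:=a(B')\le a$, and
$a+2b\le3\rho\le K'$.

For the rest of this step, $F_j$ and $g$ refer to $B'$. Put $r=r(B')$,
$f=\dim F_b$ and $\delta=g(b)/(K'-b)$. Since $g$ is convex and $g(K')=0$,
$$g(K'-l)\le l\delta\qquad(0\le l\le K'-b).$$
Inclusion \eqref{double} remains true after restriction to $B'$, and
$\dim(wF_b)=f$ because $w$ has no zeros on $B'$. Applying \eqref{orth} to
$V=wF_b$ and $j=K'-a-b$, we get $f\le(a+b)\delta$. Now \eqref{basic} gives
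$$br\le f+b\delta\le(a+2b)\delta .$$
Since $|B'|=f+g(b)$, these two inequalities and \eqref{density} imply
$$\rho r\ge|B'|=(f+b\delta)+(K'-2b)\delta
\ge br+(K'-2b)\frac{br}{a+2b}=br\,\frac{K'+a}{a+2b}.$$
As $K'+a\ge K$, we obtain $bK\le\rho(a+2b)$. This proves \eqref{descent}.

\smallskip
\textit{Step 5: iteration.}
Suppose that $K(A)\ge5\rho$, and choose a critical $B_1\subset A$ with
$K=K(B_1)\ge5\rho$. Then $a(B_1)\le\rho$. Indeed, otherwise \eqref{basic}
applies with $b=\rho+1\le K-b$ and gives
$(\rho+1)\,r(B_1)\le\dim F_b+g(b)=|B_1|$, contrary to \eqref{density}.

We now construct critical sets $B_n$, $n\ge1$, with
$$K(B_n)\ge\Big(3+\frac2n\Big)\rho,\qquad a(B_n)\le\frac{2\rho}{n(n+1)}.$$
Both bounds hold for $n=1$. If they hold for $n$, then $a(B_n)\le\rho$ and
$K(B_n)-a(B_n)\ge(3+\frac2{n+1})\rho$. Step 4 therefore provides a critical set
$B_{n+1}$ that satisfies the first bound, and
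$$a(B_{n+1})\le\frac{a(B_n)}{1+2/n}\le\frac{2\rho}{(n+1)(n+2)}.$$
For large $n$ this contradicts $a(B_n)\ge1$. Hence $K(A)\le5\rho-1$.
\end{proof}

The number $\rho$ can be read off from the subsets of the data. By Edmonds'
partition theorem \cite{Edmonds}, it equals the maximum of
$\lceil|B|/r(B)\rceil$ over nonempty $B\subset A$. For example, a
$d$-dimensional affine subspace contains at most $2^d$ points of $\{0,1\}^D$, so
the full binary cube has $\rho=\lceil2^D/(D+1)\rceil$. Thus the number of
snapshots it requires is of order $2^D/D$, wherever they are taken.

\vspace{1mm}
\noindent\textbf{Conclusion.} For a finite dataset, the inverse FM problem needs
between $\rho$ and $5\rho-1$ snapshots, whereas marginals alone always need $N$.
The lower bound is exact in general position. By Theorem~\ref{thm-ex}, the
factor $5$ cannot be replaced by any constant below $2$; we have not determined
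the best constant in $[2,5]$. All statements concern exact snapshots, and
stability under errors in a learned velocity is a separate question.

\end{document}
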